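# A short convergence proof for least-squares-based three-term conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang, Li, and Cui proved that their three-term conjugate gradient (CG) methods LSTT+ and MLSTT+, with the Wolfe–Powell line search, either stop at a stationary point or satisfy $\liminf_{k\to\infty}\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give one short, self-contained proof for both methods. The usual estimates over blocks of iterations are replaced by a one-step inequality for a logarithmic potential. A small change in the proof shows that the Lipschitz condition can be dropped: continuous differentiability and a bounded level set suffice. We also recover the theorem on the basic LSTT method for uniformly convex functions, under its original assumptions.

**MSC:** 90C30; 65K05; 49M37

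**Keywords:** Three-term conjugate gradient method; Wolfe–Powell line search; Potential function; Global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),$$

in which $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. A conjugate gradient (CG) method takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots,$$

along directions that, in the classical case, are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. Throughout, $\alpha_k>0$ comes from the *Wolfe–Powell line search*: for fixed $0<\delta<\sigma<1$,

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k \tag{1}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2}$$

Powell [1] showed that the Hestenes–Stiefel (HS) [2] and Polak–Ribière–Polyak [3, 4] choices of $\beta_k$ can fail on nonconvex functions. Gilbert and Nocedal [5] obtained convergence by truncating $\beta_k$ at zero and requiring sufficient descent. Hager and Zhang [6] later built sufficient descent into a modified HS formula, and Zhang et al. [7] achieved it by adding a third term to the direction.

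Tang, Li, and Cui [8] combined the last two constructions by a least-squares fit. They proved that the resulting method, LSTT, converges for uniformly convex functions. Their main result [8, Thms. 2 and 3] is that two truncated variants, LSTT+ and MLSTT+, converge without convexity when the level set is bounded and the gradient is Lipschitz continuous near it.

Their proof follows the scheme of [5] in the form given in [6, Thm. 3.2], which is the simplest earlier argument known to us for results of this kind. Assuming that the gradients stay away from zero, one uses the Zoutendijk condition [9] to show that the increments of $u_k=d_k/\|d_k\|$ are square summable. One then bounds the path length over blocks of iterations, expands $\|d_k\|^2$ into a sum of products, and estimates the products block by block. This approach remains in use. Lin and Du [10, Thm. 4.4] follow it for a three-term method in vector optimization, and Kumar and Dagar [11] use Property (∗) of [5] for robust multiobjective problems.

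The purpose of this paper is to remove the blocks and the products. We show that, if the gradients stayed away from zero, then for a suitable constant $C$ the quantity

$$V_k=\ln\|d_k\|-C\,u_k^Tx_k$$

would tend to $+\infty$ and yet satisfy $V_k-V_{k-1}\le-1+o(1)$. This proves the main result of [8] at full strength, without invoking any earlier convergence result. To our knowledge, this potential has not been used before.

Section 2 recalls the methods and derives their elementary properties. Section 3 states the assumptions and treats uniformly convex functions. Section 4 proves the main theorem and then removes the Lipschitz condition. Section 5 compares the proof with earlier ones, and Sect. 6 concludes.

## 2 The least-squares-based three-term CG methods

For $k\ge1$, the methods of [8] use the direction

$$d_k=-g_k+\beta_kd_{k-1}-\theta_kz_{k-1}, \tag{3}$$

where

$$\beta_k=\frac{g_k^Tz_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}, \tag{4}$$

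and

$$z_{k-1}=\begin{cases}y_{k-1},&\text{for LSTT and LSTT+},\\[2pt] g_k-\dfrac{\|g_k\|}{\|g_{k-1}\|}\,g_{k-1},&\text{for MLSTT+}.\end{cases} \tag{5}$$

The second vector in (5) goes back to Wei et al. [12]. Its distance from $y_{k-1}$ is $\bigl|\|g_k\|-\|g_{k-1}\|\bigr|\le\|y_{k-1}\|$, so in both cases

$$\|z_{k-1}\|\le2\|y_{k-1}\|. \tag{6}$$

We state the three algorithms together, with stopping tolerance zero.

---

**Algorithm 1** (LSTT, LSTT+, and MLSTT+ [8])

**Step 0:** Take $x_0\in\mathbb R^n$ and $k=0$.

**Step 1:** Stop if $g_k=0$.

**Step 2:** Put $d_k=-g_k$ if $k=0$, or if the method is LSTT+ or MLSTT+ and $\beta_k\le0$. Otherwise define $d_k$ by (3).

**Step 3:** Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1) and (2).

**Step 4:** Increase $k$ by one and return to Step 1.

---

The next lemma contains all the algebra that we need. Up to constants, its estimates occur in [8]; the bound on $\theta_k$ is already in [6].

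**Lemma 1** *For each of the three methods, if $g_0,\dots,g_k$ are nonzero, then $d_k$ is well defined and*

$$g_k^Td_k\le-\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|\ge(1-\sigma)\|g_k\|^2. \tag{7}$$

*If also $k\ge1$, then*

$$|\theta_k|\le\frac1{1-\sigma},\qquad \|d_k\|\le6\|g_k\|\,\frac{\|y_{k-1}\|\,\|d_{k-1}\|}{d_{k-1}^Ty_{k-1}}. \tag{8}$$

*Proof* We use induction on $k$. For $k\ge1$, relation (7) at $k-1$ makes the denominators in (4) positive. Either $d_k=-g_k$, or (3) holds and the terms containing $z_{k-1}$ cancel in $g_k^Td_k$, leaving

$$g_k^Td_k=-\|g_k\|^2-\frac{(g_k^Td_{k-1})^2}{\|d_{k-1}\|^2}.$$

This gives the first part of (7). Subtracting $g_k^Td_k$ from both sides of (2) gives the second.

Next, $\theta_k=1-|g_{k-1}^Td_{k-1}|/(d_{k-1}^Ty_{k-1})$ is a difference of two numbers in $[0,1/(1-\sigma)]$, which proves the first part of (8).

Finally, let $\kappa$ be the last fraction in (8). The Cauchy–Schwarz inequality gives $\kappa\ge1$. After (4) is substituted into (3), the four terms have norms at most $\|g_k\|$, $2\kappa\|g_k\|$, $\|g_k\|$, and $2\kappa\|g_k\|$, by (6). Hence $\|d_k\|\le6\kappa\|g_k\|$, which is also true when $d_k=-g_k$. □

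## 3 Convergence analysis for uniformly convex functions

We use the following assumptions. They are those of [8], except that there the Lipschitz condition is imposed on an open set containing $\Omega$.

**Assumption 1** The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2** For some $L>0$, we have $\|g(x)-g(x')\|\le L\|x-x'\|$ whenever $x,x'\in\Omega$.

Under Assumption 1, $\Omega$ is compact and $f$ is bounded below. Step 3 can therefore be carried out, since a continuously differentiable function that is bounded below admits a Wolfe–Powell step along every descent direction [13, Lemma 3.1]. By (1) and (7), the values $f(x_k)$ decrease, so all iterates lie in $\Omega$. We fix $\gamma>0$ with

$$\|g(x)\|\le\gamma,\qquad x\in\Omega. \tag{9}$$

From the line search we need two further facts, which also underlie the usual proof of the Zoutendijk condition [9].

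**Lemma 2** *Let Assumption 1 hold, and let Algorithm 1 generate an infinite sequence. Then*

$$\alpha_k\|g_k\|^2\to0. \tag{10}$$

*If Assumption 2 also holds, then*

$$(1-\sigma)\|g_k\|^2\le L\alpha_k\|d_k\|^2. \tag{11}$$

*Proof* By (1) and (7), $\delta\alpha_k\|g_k\|^2\le f(x_k)-f(x_{k+1})$, which tends to zero because $f(x_k)$ converges. Relation (11) follows from (7) and $d_k^Ty_k\le L\|d_k\|\|s_k\|=L\alpha_k\|d_k\|^2$. □

These lemmas already yield [8, Thm. 1]. We include it for completeness; it is not used later.

**Theorem 1** *Let Assumptions 1 and 2 hold, and suppose that, for some $\mu>0$,*

$$(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2,\qquad x,x'\in\Omega.$$

*Then each of the three methods either stops with $g_k=0$ or satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* Suppose that the method does not stop. The last fraction in (8) equals $\|y_{k-1}\|\|s_{k-1}\|/(s_{k-1}^Ty_{k-1})\le L/\mu$. Thus $\|d_k\|\le(6L/\mu)\|g_k\|$ for $k\ge1$. By (11), the stepsizes are bounded away from zero, and (10) gives $g_k\to0$. □

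## 4 Convergence analysis for general nonlinear functions

### 4.1 Global convergence of LSTT+ and MLSTT+

We now prove the main result of [8], namely its Theorems 2 and 3.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by LSTT+ or MLSTT+ with the Wolfe–Powell line search (1) and (2). Then either $g_k=0$ for some $k$, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Otherwise there is $c>0$ with $\|g_k\|\ge c$ for all $k$. Put $u_k=d_k/\|d_k\|$ and $q=(1-\sigma)c^2$, so that $d_k^Ty_k\ge q$ by (7).

(i) By (10), $\alpha_k\to0$. Hence (11) gives

$$\|d_k\|\to\infty. \tag{12}$$

(ii) The vector $d_k-\max\{\beta_k,0\}d_{k-1}$ equals $-g_k$ or $-g_k-\theta_kz_{k-1}$, so it is bounded by (6), (8), and (9). Dividing it by $\|d_k\|$ shows that $u_k-b_ku_{k-1}\to0$ for certain numbers $b_k\ge0$. Since $u_k$ and $u_{k-1}$ are unit vectors, $|1-b_k|\le\|u_k-b_ku_{k-1}\|\to0$. Therefore

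$$u_k-u_{k-1}\to0. \tag{13}$$

(iii) Let $C=6\gamma L/q$. By (8) and Assumption 2,

$$\frac{\|d_k\|}{\|d_{k-1}\|}\le\frac{6\gamma}{q}\|y_{k-1}\|\le C\|s_{k-1}\|=C\,u_{k-1}^T(x_k-x_{k-1}). \tag{14}$$

Define $V_k=\ln\|d_k\|-C\,u_k^Tx_k$. From (14) and $\ln t\le t-1$,

$$\begin{aligned}V_k-V_{k-1}&\le C\,u_{k-1}^T(x_k-x_{k-1})-1-C\,u_k^Tx_k+C\,u_{k-1}^Tx_{k-1}\\&=-1-C\,(u_k-u_{k-1})^Tx_k.\end{aligned} \tag{15}$$

Since $\{x_k\}$ is bounded, the right-hand side tends to $-1$ by (13), so $V_k\to-\infty$. But (12) and the boundedness of $\{x_k\}$ give $V_k\to+\infty$, a contradiction. □

### 4.2 Convergence without the Lipschitz condition

Any negative constant would do in place of $-1$ in (15). This slack makes Assumption 2 unnecessary.

**Theorem 3** *Let $f$ be continuously differentiable and let Assumption 1 hold. Then LSTT+ and MLSTT+, with the line search (1) and (2), either stop with $g_k=0$ or satisfy $\liminf_{k\to\infty}\|g_k\|=0$.*

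*Proof* Suppose not, and define $c$, $q$, and $u_k$ as before. The gradient is uniformly continuous on the compact set $\Omega$, and $\alpha_k\to0$ by (10). If $d_k$ were bounded along a subsequence, then along it we would have $s_k\to0$, hence $y_k\to0$, contradicting $d_k^Ty_k\ge q$. So (12) holds. Part (ii) did not use Assumption 2, so (13) holds as well.

Choose $\rho>0$ such that $\|g(x)-g(x')\|\le q/(12\gamma)$ whenever $x,x'\in\Omega$ and $\|x-x'\|\le\rho$. As $\|y_{k-1}\|\le2\gamma$ always, we have

$$\|y_{k-1}\|\le\frac q{12\gamma}+\frac{2\gamma}{\rho}\|s_{k-1}\|.$$

Now (8) gives $\|d_k\|/\|d_{k-1}\|\le\frac12+C\|s_{k-1}\|$ with $C=12\gamma^2/(q\rho)$. With this $C$ in the definition of $V_k$, inequality (15) holds with $-\frac12$ in place of $-1$, and the same contradiction follows. □

## 5 Comparison with earlier proofs

Several ideas above are inherited. Relation (13) is a weak form of [5, Lemma 4.1]. The underlying geometric observation, that an almost straight path in a bounded set cannot contain many long steps, is also due to Gilbert and Nocedal. The inequality $\ln t\le t-1$ plays the role that the arithmetic–geometric mean inequality plays in [6].

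The simplification comes from two changes. First, the bound (8) absorbs the additive gradient terms, so it controls the ratio $\|d_k\|/\|d_{k-1}\|$ directly. Second, the step length is, up to $o(1)$, the increment of the bounded sequence $u_k^Tx_k$, so it cancels in (15). The table lists what these changes save.

| Quantity | Proof in [8], completed by [6] | Proof of Theorem 2 |
|---|---|---|
| Size of $d_k$ | $\sum\lVert d_k\rVert^{-2}<\infty$, from the Zoutendijk condition | The limit (12) |
| Change in $u_k$ | $\sum\lVert u_k-u_{k-1}\rVert^2<\infty$ | The limit (13) |
| Step lengths | Choice of a block length and a starting index, then a path-length bound on each block | No separate estimate |
| Growth of $d_k$ | A recursion for $\lVert d_k\rVert^2$, expanded into a sum of products | The ratio bound (14) |
| Contradiction | Blockwise bounds on the products, then summation | The one-step inequality (15) |
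| MLSTT+ | A further lemma and theorem | The same proof, through (6) |

The argument does not depend on the particular formulas (4). Consider the two-term methods of [5, Thm. 4.3] under Assumptions 1 and 2 and the line search (1) and (2). They satisfy $\beta_k\ge0$ and $g_k^Td_k\le-c_0\|g_k\|^2$ for some $c_0>0$. They also have Property (∗): if the gradients stay away from zero, there are $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ when $\|s_{k-1}\|\le\lambda$. Parts (i) and (ii) carry over with changed constants, and

$$\frac{\|d_k\|}{\|d_{k-1}\|}\le\frac{\gamma}{\|d_{k-1}\|}+\frac12+\frac b\lambda\|s_{k-1}\|.$$

Taking $C=b/\lambda$ gives $V_k-V_{k-1}\le-\frac12+o(1)$. So the same potential proves the Gilbert–Nocedal theorem for this line search.

## 6 Conclusion

The global convergence of LSTT+ and MLSTT+ under the Wolfe–Powell line search follows from two elementary limits and one inequality for the potential $\ln\|d_k\|-C\,u_k^Tx_k$. The proof covers both methods and all parameters $0<\delta<\sigma<1$. With a small change, it gives finite termination or $\liminf_{k\to\infty}\|g_k\|=0$ for every continuously differentiable objective whose initial level set is bounded.
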